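# How Unfair Must a Boosted Density Become? Sharp Exponents for Fairness and Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Boosted Density Estimation (FBDE) moves a fair distribution towards the data by multiplicative updates, and controls fairness through its step sizes. We determine what the best step sizes can achieve. Suppose each weak learner attains a fraction $\gamma$ of the optimal discriminator's edge, and define $\kappa>1$ by $\max_{0\le w\le1}(w-w^\kappa)=\gamma$. We construct perfectly fair data, a perfectly fair initialization and a weak learner for which every convergent run passes through statistical rate $\exp(-\Omega(\pi^{-1/\kappa}))$, where $\pi$ is the mass of a group's positive outcomes. Runs that keep statistical rate $\tau$ have worst-case KL error $\Omega((\log\frac2\tau)^{1-\kappa})$. Even without a fairness constraint, the error after $T$ rounds is $\Omega(T^{-(\kappa-1)/(\kappa+1)})$. These bounds allow adaptive step sizes. A new potential function gives matching upper bounds for all three.

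## 1 Introduction

Soen, Husain and Nock (2023) proposed FBDE as a way to debias data. It starts from a fair distribution $Q_0$ and repeatedly multiplies it by the exponential of a classifier trained to separate the current distribution from the data $P$. The step sizes, called leveraging coefficients, limit the loss of fairness. Their *exact* scheme has summable coefficients, so it can only travel a bounded distance. Their *relative* scheme has harmonic coefficients, and its fairness guarantee $\tau^{1+\log T}$ tends to zero with the number of rounds $T$.

One might hope that better coefficients remove this dilemma, at least when $P$ is itself fair. We show that they cannot, and we find the exact order of what they can achieve.

**Our Contributions.** Table 1 lists three tight bounds, all governed by one exponent $\kappa(\gamma)$. The lower bounds (Theorems 4.1 and 4.3, Corollary 4.2) hold even if the booster knows $P$ and chooses each coefficient after seeing the classifier. The upper bounds (Theorem 3.1) use coefficients fixed in advance. They also give the relative scheme a fairness guarantee that does not decay with $T$.

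| Best achievable worst-case value | Order | At $\gamma=1/4$ |
|---|---|---|
| Lowest statistical rate along a convergent run | $\exp(-\Theta(\pi^{-1/\kappa}))$ | $\exp(-\Theta(\pi^{-1/2}))$ |
| KL error on fair data, keeping statistical rate $\tau$ | $\Theta((\log\frac2\tau)^{1-\kappa})$ | $\Theta(1/\log\frac2\tau)$ |
| KL error after $T$ rounds | $\Theta(T^{-(\kappa-1)/(\kappa+1)})$ | $\Theta(T^{-1/3})$ |

*Table 1: The limits of leveraging, for bounded $dP/dQ_0$.*

**Related Work.** Multiplicative boosting of densities was studied by Grover and Ermon (2018) and Cranko and Nock (2019). The latter prove rates in terms of edges bounded away from zero, including a geometric rate under an additional dominance assumption. Such edges cannot persist as the iterates approach $P$. Husain et al. (2020) use summable coefficients for privacy, and prove mode capture for sufficiently heavy sets when edges are large. Our coverage bound applies to every set and every $\gamma\in(0,1)$. Asiaee and Aryan (2026) bound the edge lost by projecting AdaBoost's weights onto fairness constraints, which is a different algorithm and objective. We know of no earlier sharp fairness or convergence exponent for the multiplicative update under a relative edge assumption.

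That assumption is modelled on the weak greedy algorithms of Temlyakov (2000). In that literature, rates are known to deteriorate with the weakness parameter (Livshitz and Temlyakov, 2003); see also Temlyakov (2023) and Klusowski and Siegel (2023). We borrow from DeVore and Temlyakov (1996) the strategy of controlling a second norm of the residual. Our potential is built from the hockey-stick divergence (see Sason and Verdú, 2016).

## 2 Setting and Motivation

Let $\mathcal Z=\mathcal X\times\mathcal Y\times\mathcal S$, where the label set $\mathcal Y$ and the set of sensitive attributes $\mathcal S$ are finite. All distributions are mutually absolutely continuous. The statistical rate and the representation rate are
$$\mathrm{SR}(Q)=\min_{s,s'}\frac{Q(Y=1\mid s)}{Q(Y=1\mid s')},\qquad \mathrm{RR}(Q)=\min_{s,s'}\frac{Q(s)}{Q(s')}.$$
A *run* of FBDE is a sequence
$$c_t=\mathrm{WL}(P,Q_{t-1}),\qquad Q_t\propto Q_{t-1}\exp(\theta_tc_t),\qquad \Lambda_t=\theta_1+\dots+\theta_t.$$
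Classifiers take values in $[-1,1]$, and $\theta_t\ge0$ unless stated otherwise. Conditional probabilities change by a factor of at most $e^{2\Lambda_T}$, so
$$\mathrm{SR}(Q_T)\ge \mathrm{SR}(Q_0)\,e^{-4\Lambda_T}. \tag{1}$$
This is Lemma B.1 of Soen et al. (2023), on which their statistical rate guarantees rest.

**Definition 2.1.** Let $\gamma\in(0,1)$. A learner is **$\gamma$-weak** if its output $c$ on $(P,Q)$ always satisfies
$$\mathbb E_P[c]-\mathbb E_Q[c]\ge2\gamma\,\mathrm{TV}(P,Q).$$
It is **memoryless** if $c$ depends only on $(P,Q)$.

**Definition 2.2.** The **exponent** $\kappa>1$ is the unique solution of $\max_{0\le w\le1}(w-w^\kappa)=\gamma$. We write $\omega=\kappa^{-1/(\kappa-1)}$ for the maximizer.

Thus $\omega-\omega^\kappa=\gamma$ and $1/e<\omega<1$. For example, $\gamma=1/4$ gives $\kappa=2$ and $\omega=1/2$. We have $\kappa=1+e\gamma+O(\gamma^2)$ as $\gamma\to0$, and $\kappa\to\infty$ as $\gamma\to1$. The longer proofs are in the Appendix.

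### 2.1 Why a Relative Edge?

The largest possible edge $\mathbb E_P[c]-\mathbb E_Q[c]$ is $2\,\mathrm{TV}(P,Q)$. The weak learning assumption of Soen et al. asks for $\mathbb E_P[c]\ge\gamma_P$ and $\mathbb E_Q[-c]\ge\gamma_Q$. With fixed constants it implies Definition 2.1 for $\gamma\le(\gamma_P+\gamma_Q)/2$, but it becomes unsatisfiable near $P$. To study convergence the constants must shrink, and Definition 2.1 makes them shrink in proportion to the best edge available.

Our lower bounds also apply to their two-sided condition. Let $a=(\mathbb E_Pc+\mathbb E_Qc)/2$. The classifier $(c-a)/2$ satisfies that condition with $\gamma_P=\gamma_Q\ge\gamma\,\mathrm{TV}(P,Q)/2$, and it produces the same update when the coefficient is doubled.

## 3 Guarantees for Multiplicative Boosting

A bound on $\mathrm{KL}(P,Q)$ alone only ensures that an event of $P$-mass $\pi$ has $Q$-mass $\exp(-O(1/\pi))$. Boosted densities do better.

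**Theorem 3.1.** *Suppose that $dP/dQ_0\le e^B$, the learner is $\gamma$-weak, and $1\ge\theta_1\ge\dots\ge\theta_T>0$. Put*
$$D=B+\kappa+2+3\sum_{t=1}^T\theta_t^{1+1/\kappa}.$$
*Then, for every event $A$ with $P(A)>0$,*
$$Q_T(A)\ge P(A)\exp\!\big(-D\,P(A)^{-1/\kappa}\big),\qquad\text{and}\qquad \mathrm{KL}(P,Q_T)\le D\Big(\frac{\kappa D}{\gamma\Lambda_T}\Big)^{\kappa-1}.$$

The hypothesis on $Q_0$ is one-sided, so the initialization may give a rare group far more mass than $P$ does.

**Corollary 3.2.** *Suppose that $dP/dQ_0\le e^B$ and the learner is $\gamma$-weak. The implied constants below depend only on $B$, $\gamma$ and, in (a), $\lambda$.*

*(a) Use the relative scheme $\theta_t=\lambda/(4t)$ with $0<\lambda\le4$, and let $\pi=\min_sP(Y=1,s)$. Then for every $T$,*
$$\min\{\mathrm{SR}(Q_T),\mathrm{RR}(Q_T)\}\ge\pi\exp\!\big(-(B+4\kappa+5)\,\pi^{-1/\kappa}\big).$$
*Moreover, $\mathrm{KL}(P,Q_T)=O((\log (T+1))^{1-\kappa})$.*

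*(b) With $\theta_t=T^{-\kappa/(\kappa+1)}$, we have $\mathrm{KL}(P,Q_T)=O(T^{-(\kappa-1)/(\kappa+1)})$.*

*(c) Let $\mathrm{SR}(Q_0)=1$, $\tau\in(0,1)$ and $\theta_t=\log(1/\tau)/(4T)$, with $T$ large enough. Then every iterate has statistical rate at least $\tau$, and $\mathrm{KL}(P,Q_T)=O((\log\frac1\tau)^{1-\kappa})$.*

For (a), note that $\sum_t t^{-1-1/\kappa}\le1+\kappa$ and that both rates are at least $\min_sQ_T(Y=1,s)$. In (b) and (c) the sum defining $D$ is at most $1$. The fairness claim in (c) is (1).

## 4 Limits of Leveraging

### 4.1 The Weak Learner

Let $\delta\in(0,1/10]$. Call $(P,Q_0,A)$ **$\delta$-admissible** if:

- $P$ is atomless and $Q_0(A)\le1/4$;
- there is an event $R$, disjoint from $A$, with $P(R)=\delta$ and $dQ_0/dP\le e^{-2\delta}$ on $R$.

With $A=\emptyset$, every pair $P\ne Q_0$ with $P$ atomless is admissible for some $\delta$. Fix nested events $R_r\subseteq R$ with $P(R_r)=r$ for $0\le r\le\delta$. On input $Q$, with $m=\mathrm{TV}(P,Q)$, our learner acts as follows.

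1. Call $r\in[0,\delta]$ *feasible* if $P(A)+r\le\omega^\kappa m$ and $Q(A\cup R_r)\le\omega$. The *front* is $F=A\cup R_r$ for the largest feasible $r$. If no $r$ is feasible, $F=\emptyset$.
2. Let $E=\{dQ/dP>1\}\setminus F$ and $\beta=(\omega-Q(F))/(1-Q(F))$. Choose $E'\subseteq E$ with $P(E')=\beta P(E)$ and $Q(E')=\beta Q(E)$.
3. Return $c=1-2\cdot\mathbf 1_\Omega$, where $\Omega=F\cup E'$.

The set $E'$ exists by Lyapunov's theorem: the range of a finite atomless $\mathbb R^2$-valued measure is convex.

### 4.2 Fairness

**Theorem 4.1.** *Let $(P,Q_0,A)$ be $\delta$-admissible. The learner above is memoryless and $\gamma$-weak. There is $b=b(\gamma,\delta)>0$ such that, for all nonnegative coefficients and every $T\ge1$ with $P(A)(1+\Lambda_{T-1})^\kappa\le b$,*
$$Q_T(A)\le Q_0(A)\,e^{-2(1-\omega)\Lambda_T}\qquad\text{and}\qquad\mathrm{KL}(P,Q_T)\ge b\,(1+\Lambda_T)^{1-\kappa}.$$

The intuition is that the learner keeps suppressing the front, and earns its edge by repairing points it has already released. A point released at total leverage $\omega u$ is not repaired before total leverage $u$. The mass $f(u)$ of the front therefore obeys roughly $f(u)\ge\omega^\kappa f(\omega u)$, which sustains $f(u)\asymp u^{-\kappa}$.

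Taking $A=\emptyset$ shows that summable coefficients cannot guarantee convergence for *any* atomless $P\neq Q_0$. It also shows that the KL rate in Corollary 3.2(a) is exact.

We now give an instance that contains no bias. Let $0<\pi\le1/4$ and $0<\eta\le1/2$. Under $P$, the variables $X,Y,S$ are independent, $X$ is uniform on $[0,1]$, $S$ is uniform on $\{0,1\}$, and $Y$ is Bernoulli$(2\pi)$. The distribution $Q_0$ is the same, except that $X$ has density $1-\eta$ on $[0,1/2]$ and $1+\eta$ on $(1/2,1]$. Both have $\mathrm{SR}=\mathrm{RR}=1$.

**Corollary 4.2.** *For this instance there are a memoryless $\gamma$-weak learner and a constant $b=b(\gamma,\eta)>0$ such that every run satisfies the following for $T\ge1$.*

*(a) If $\pi(1+\Lambda_{T-1})^\kappa\le b$, then $\mathrm{SR}(Q_T)\le\frac32e^{-2(1-\omega)\Lambda_T}$.*

*(b) If $2\exp(-b\pi^{-1/\kappa})\le\tau\le1$ and $\mathrm{SR}(Q_t)\ge\tau$ for all $t\le T$, then*
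$$\mathrm{KL}(P,Q_T)\ge b\,\big(\log\tfrac2\tau\big)^{1-\kappa}.$$

*In particular, every run with $\mathrm{KL}(P,Q_T)\to0$ has an iterate with statistical rate at most $2\exp(-b\pi^{-1/\kappa})$.*

Part (a) shows that the exponential decay in (1) is unavoidable in a guarantee independent of $\pi$. The last statement matches Corollary 3.2(a).

### 4.3 Convergence

Theorem 4.1 leaves open whether large steps can save rounds. A learner with memory prevents this, by answering an overly large step with the negation of its previous classifier.

**Theorem 4.3.** *Let $(P,Q_0,\emptyset)$ be $\delta$-admissible. There are a $\gamma$-weak learner with $\pm1$-valued outputs and a constant $b=b(\gamma,\delta)>0$ such that, for all real coefficients and all $T\ge1$,*
$$\mathrm{KL}(P,Q_T)\ge b\,T^{-(\kappa-1)/(\kappa+1)}.$$

This matches Corollary 3.2(b), and it covers exact line search. For small $\gamma$ the optimal exponent is only about $e\gamma/2$.

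## 5 Mollifier Interpretation

When $\mathrm{SR}(Q_0)=1$, the relative mollifier of size $\log(1/\tau)$ defined by Soen et al. is $\mathcal M_\tau=\{Q:\mathrm{SR}(Q)\ge\tau\}$. They interpret FBDE as a procedure for minimizing $\mathrm{KL}(P,\cdot)$ over this set. For fair $P$ the minimum is zero, and we can now say how far FBDE stays from it.

Consider instances with $\mathrm{SR}(P)=\mathrm{SR}(Q_0)=1$, $dP/dQ_0\le2$, and a $\gamma$-weak learner. For each, take the infimum of $\mathrm{KL}(P,Q_T)$ over finite runs that remain in $\mathcal M_\tau$. Let $\mathcal E_\gamma(\tau)$ be the supremum of this value over instances.

**Corollary 5.1.** *For $\tau\in(0,1]$, we have $\mathcal E_\gamma(\tau)=\Theta((\log\frac2\tau)^{1-\kappa})$, with constants depending only on $\gamma$.*

The lower bound is Corollary 4.2(b) with $\eta=1/2$ and $\pi$ small. The upper bound is Corollary 3.2(c) for $\tau\le1/2$, and $\mathrm{KL}(P,Q_0)\le\log2$ otherwise. Guaranteeing error $\varepsilon$ thus takes a mollifier of size $\Theta(\varepsilon^{-1/(\kappa-1)})$ as $\varepsilon\to0$, although $P$ lies in the mollifier of size zero.

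## 6 Limitations and Conclusion

We have found the best fairness and convergence exponents that leveraging coefficients can give FBDE. Three limitations remain.

First, the lower bounds concern its multiplicative update. They do not apply to algorithms that also project, mix, or renormalize groups separately. Improving on Table 1 requires a change to the update or a stronger assumption on the learner.

Second, the learners are worst-case and use a continuous feature. We make no claim that trained decision trees behave this way.

Third, we work with exact expectations, and $\kappa$ is sharp for the normalization in Definition 2.1. We have not optimized the constants.

# Appendix

For a distribution $Q$, write $\ell=\log(dP/dQ)$, $m=\mathrm{TV}(P,Q)$ and $k=\mathrm{KL}(P,Q)$. A subscript $t$ refers to $Q_t$. Let $\varphi(z)=z-1+e^{-z}\ge0$. Since $\mathbb E_Pe^{-\ell}=1$,
$$k=\mathbb E_P\,\varphi(\ell),\qquad m=\mathbb E_P(e^{-\ell}-1)_+=\mathbb E_P(1-e^{-\ell})_+=\int_0^\infty e^{-h}P(\ell\ge h)\,dh. \tag{2}$$

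## A Proof of Theorem 3.1

### A.I The Potential

The hockey-stick divergence is
$$G(h)=\sup_A\,[P(A)-e^hQ(A)]=\mathbb E_P(1-e^{h-\ell})_+,\qquad h\in\mathbb R.$$
It is continuous and nonincreasing, with limits $1$ and $0$, and $G(0)=m$. We will bound
$$N(Q)=\int_0^\infty G(h)^{1/\kappa}\,dh.$$

**Lemma A.1.** $\int_0^\infty G\le k\le\int_0^\infty G+m$.

*Proof.* By Fubini, $\int_0^\infty G=\mathbb E_P[\varphi(\ell)\mathbf 1_{\ell>0}]$. For $z\le0$ we have $0\le\varphi(z)\le e^{-z}-1$. Now apply (2). ∎

Let $p=1-1/\kappa$ and $\psi(g)=(g^{1/\kappa}-g)_+$. By Definition 2.2, $\max\psi=\gamma$. For a scale $M\in(0,1]$, define
$$W_M(Q)=M\int_{\mathbb R}\psi\Big(\frac{G(h)}M\Big)dh,\qquad U_M(Q)=M^{-p}\big[k+W_M(Q)+(\kappa-1)M\big].$$
Equivalently,
$$U_M(Q)=M^{-p}k+\int_{\mathbb R}\big(G^{1/\kappa}-M^{-p}G\big)_+dh+(\kappa-1)M^{1/\kappa}. \tag{3}$$
These quantities are finite along the run, because $\ell_t$ is bounded above and $G(h)\ge1-e^h$. By Lemma A.1 and (3),
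$$N(Q)\le U_M(Q)\quad\text{for every }M\in(0,1]. \tag{4}$$

**Lemma A.2.** *If $0<M\le M'\le1$ and $m\le M$, then $U_M(Q)\le U_{M'}(Q)$.*

*Proof.* Put $d=M^{-p}-M'^{-p}\ge0$, and replace $M$ by $M'$ in (3). For $h<0$ the integrand does not decrease. For $h\ge0$ we have $G(h)\le M$, so the expression inside the positive part is nonnegative at both scales, and it increases by $dG(h)$. By Lemma A.1,
$$U_{M'}-U_M\ge-dm+(\kappa-1)\big(M'^{1/\kappa}-M^{1/\kappa}\big).$$
This is nonnegative, since
$$dm\le M\int_M^{M'}pv^{-p-1}dv\le\int_M^{M'}pv^{-p}dv=(\kappa-1)\big(M'^{1/\kappa}-M^{1/\kappa}\big).\qquad∎$$

**Lemma A.3.** *If $Q'\propto Qe^{\theta c}$ with $|c|\le1$ and $\theta\ge0$, then $W_M(Q')\le W_M(Q)+2\gamma\theta M$.*

*Proof.* For some constant $a$, we have $e^{a-\theta}\le dQ'/dQ\le e^{a+\theta}$. The hockey-stick divergence $\tilde G$ of $Q'$ therefore satisfies
$$G(h+a+\theta)\le\tilde G(h)\le G(h+a-\theta).$$
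Fix a level $\nu\in(0,\gamma)$. Since $\psi$ is concave on $[0,1]$, the set $\{\psi>\nu\}$ is an interval $(g_1,g_2)$ with $0<g_1<g_2<1$. Write $\{G<Mg_2\}=(h_1,\infty)$ and $\{G>Mg_1\}=(-\infty,h_2)$. Then
$$\{\psi(G/M)>\nu\}=(h_1,h_2),\qquad\{\psi(\tilde G/M)>\nu\}\subseteq(h_1-a-\theta,\ h_2-a+\theta).$$
Each superlevel set grows in length by at most $2\theta$. Integrate over $\nu\in(0,\gamma)$. ∎

### A.II Coverage

Hoeffding's lemma gives $\log\mathbb E_Qe^{\theta c}\le\theta\,\mathbb E_Qc+\theta^2/2$. With Definition 2.1, this yields
$$k_t=k_{t-1}-\theta_t\mathbb E_Pc_t+\log\mathbb E_{Q_{t-1}}e^{\theta_tc_t}\le k_{t-1}-2\gamma\theta_tm_{t-1}+\theta_t^2/2. \tag{5}$$

Define the scales $M_0=1$ and $M_t=\min\{M_{t-1},\max\{m_{t-1},\theta_t\}\}$. The coefficients are nonincreasing and at most $1$, so by induction
$$\theta_t\le M_t\le m_{t-1}+\theta_t.$$
Either $M_t=M_{t-1}$ or $m_{t-1}\le M_t<M_{t-1}$. In both cases $U_{M_t}(Q_{t-1})\le U_{M_{t-1}}(Q_{t-1})$, by Lemma A.2. Lemma A.3 and (5) now give
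$$U_{M_t}(Q_t)-U_{M_{t-1}}(Q_{t-1})\le M_t^{-p}\big[2\gamma\theta_t(M_t-m_{t-1})+\theta_t^2/2\big]\le3\theta_t^{1+1/\kappa}.$$

To bound the initial value, note that $\psi(G(h))\le1-G(h)\le e^h$ for $h<0$. Lemma A.1 and (3) then give $U_1(Q_0)\le N(Q_0)+\kappa+1$. Also $N(Q_0)\le B$, since $G_0(h)=0$ for $h\ge B$. Summing and using (4),
$$N(Q_t)+1\le D\qquad(0\le t\le T). \tag{6}$$

Let $L=\log(P(A)/Q_T(A))$, and assume $L>0$, as otherwise there is nothing to prove. For $0\le h\le L$ we have $G_T(h)\ge P(A)(1-e^{h-L})$. Therefore
$$N(Q_T)\ge P(A)^{1/\kappa}\int_0^L(1-e^{h-L})\,dh\ge P(A)^{1/\kappa}(L-1).$$
By (6), $L\le D\,P(A)^{-1/\kappa}$, which is the first claim.

### A.III KL Error

For $h\ge0$ we have $G\le m^pG^{1/\kappa}$. Lemma A.1 and (6) give $k_t\le Dm_t^p$. Hence $\zeta_t=(k_t/D)^{1/(\kappa-1)}$ satisfies $\zeta_t^\kappa\le m_t$.

We prove $\Lambda_t\zeta_t\le\kappa D/\gamma$ by induction, which gives the second claim. The inequality is trivial if $t=0$ or $\zeta_t=0$. Otherwise there are two cases.

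*Case $\theta_t\le2\gamma m_{t-1}$.* Here $\zeta_{t-1}>0$, and (5) gives $k_t\le k_{t-1}-\gamma\theta_t\zeta_{t-1}^\kappa$. That is,
$$\zeta_t^{\kappa-1}\le\zeta_{t-1}^{\kappa-1}\big(1-\gamma\theta_t\zeta_{t-1}/D\big).$$
Using $(1-z)^{-a}\ge1+az$ for $a>0$ and $0\le z<1$, and then the induction hypothesis,
$$\frac1{\zeta_t}\ge\frac1{\zeta_{t-1}}+\frac{\gamma\theta_t}{(\kappa-1)D}\ge\frac{\gamma\Lambda_t}{\kappa D}.$$

*Case $\theta_t>2\gamma m_{t-1}$.* Hoeffding's lemma gives $\mathrm{KL}(Q_{t-1},Q_t)\le\theta_t^2/2$. By Pinsker's inequality, $m_t\le m_{t-1}+\theta_t/2\le\theta_t/\gamma$. Since the coefficients are nonincreasing,
$$\Lambda_t\zeta_t\le\frac{\Lambda_t\theta_t^{1/\kappa}}\gamma\le\frac1\gamma\sum_{i\le t}\theta_i^{1+1/\kappa}\le\frac D\gamma.\qquad∎$$

## B Proof of Theorem 4.1

### B.I The Learner Is $\gamma$-Weak

By construction, $P(F)\le\omega^\kappa m$ and $q:=Q(F)\le\omega$. Thus $\beta\in[0,1]$ and $(1-\beta)q+\beta=\omega$. It follows that
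$$Q(\Omega)\le q+\beta(1-q)=\omega.$$
We also have $Q(E)-P(E)\ge m-q$. Using $m\le1$,
$$Q(\Omega)-P(\Omega)\ge(1-\beta)q+\beta m-P(F)\ge\omega m-\omega^\kappa m=\gamma m.$$
The edge of $c$ is $2(Q(\Omega)-P(\Omega))$, so the learner is $\gamma$-weak.

For $\theta\ge0$, Jensen's inequality gives $\mathbb E_Qe^{-2\theta\mathbf 1_\Omega}\ge e^{-2\theta\omega}$. Every run therefore satisfies, pointwise,
$$\ell_t\ge\ell_{t-1}+2\theta_t(\mathbf 1_{\Omega_t}-\omega). \tag{7}$$

### B.II The Size of the Front

**Lemma B.1.** *There are $b_0>0$ and a nonincreasing $f:[-\delta,\infty)\to(0,\delta]$, depending only on $\gamma$ and $\delta$, such that for all $u\ge0$ we have $f(u)\ge b_0(1+u)^{-\kappa}$ and*
$$\omega^\kappa\int_0^{2\delta+2(1-\omega)u}e^{-h}f(\omega u-\delta+h/2)\,dh\ge f(u). \tag{8}$$

*Proof.* Put $a=1/(1-\omega)$. Choose $u_1$ such that $\omega u_1\ge a+1$ and $e^{-2(1-\omega)u}\le1/(2u)$ for all $u\ge u_1$. Choose $L\ge\kappa$ such that $\omega^\kappa(1-e^{-\delta})e^{L\delta/2}\ge1$. Define $f(v)=\delta e^{-L(v+\delta)}$ for $v\le u_1$, and $f=f_1$ on $[u_1,\infty)$, where
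$$f_1(v)=f(u_1)\Big(\frac{u_1-a}{v-a}\Big)^\kappa\qquad(v>a).$$
The existence of $b_0$ is clear.

Suppose $u\le u_1$. Restrict the integral in (8) to $h\le\delta$. The argument of $f$ is then at most $u-\delta/2$, so the left side is at least $\omega^\kappa(1-e^{-\delta})e^{L\delta/2}f(u)\ge f(u)$.

Suppose $u>u_1$. On $[\omega u_1,u_1]$, the logarithmic derivative of $f_1$ is at least $-\kappa\ge-L$. As $f$ and $f_1$ agree at $u_1$, we get $f\ge f_1$ on $[\omega u_1,\infty)$. Hence $f(\omega u-\delta+h/2)\ge f_1(\omega u+h/2)$.

The measure $e^{-h}dh$ on the range of integration has mass at least $1-1/(2u)$, and its mean after normalization is at most $1$. Since $f_1$ is convex and decreasing, Jensen's inequality bounds the left side of (8) from below by
$$\Big(1-\frac1{2u}\Big)\,\omega^\kappa f_1(\omega u+\tfrac12).$$
Finally, $\omega u+\frac12-a=\omega(u-a)-\frac12>0$, so
$$\frac{\omega^\kappa f_1(\omega u+\frac12)}{f_1(u)}=\Big(1-\frac1{2\omega(u-a)}\Big)^{-\kappa}\ge\Big(1-\frac1{2u}\Big)^{-1}.\qquad∎$$

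Write $\pi=P(A)$ and $g=f-\pi/(1-\omega^\kappa)$. Let $F_t$ be the front in round $t$.

**Lemma B.2.** *If $t\ge0$ and $g(\Lambda_t)\ge0$, then $F_{t+1}\supseteq A\cup R_{g(\Lambda_t)}$.*

*Proof.* We use strong induction on $t$. Put $u=\Lambda_t$. Since $g$ is nonincreasing, the induction hypothesis applies to all rounds $i\le t$.

Let $v\in[0,u]$. The set $R_{g(v)}$ lay in the front in every round $i\le t$ with $\Lambda_{i-1}\le v$. These rounds have total leverage at least $v$. By (7) and admissibility,
$$\ell_t\ge2\delta+2v-2\omega u\quad\text{on }R_{g(v)}.$$
For $v\in[-\delta,0)$ the same bound follows directly from (7). Substituting $v=\omega u-\delta+h/2$ gives
$$P(\ell_t\ge h)\ge g(\omega u-\delta+h/2)\qquad\text{for }0\le h\le2\delta+2(1-\omega)u.$$
By (2) and (8),
$$\omega^\kappa m_t\ge f(u)-\frac{\omega^\kappa\pi}{1-\omega^\kappa}=g(u)+\pi.$$
Moreover, $A\cup R_{g(u)}$ lay in every earlier front. By (7), its $Q_t$-mass is at most its $Q_0$-mass, which is at most $\frac14+\frac1{10}<\frac1e<\omega$. So $g(u)$ is feasible in round $t+1$. ∎

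### B.III Conclusion

Put $b_1=(1-\omega^\kappa)b_0/2$. Let $u\ge\Lambda_{T-1}$ and $r=b_1(1+u)^{-\kappa}$, and suppose $\pi\le r$. Then $g(u)\ge\frac12b_0(1+u)^{-\kappa}\ge r$. By Lemma B.2, $A\cup R_r$ lies in each of $F_1,\dots,F_T$. Hence (7) gives
$$Q_T(A)\le Q_0(A)e^{-2(1-\omega)\Lambda_T},\qquad\ell_T\ge2\delta+2(1-\omega)\Lambda_T\ \text{ on }R_r. \tag{9}$$

The function $\varphi$ is increasing on $[0,\infty)$, positive on $(0,\infty)$, and asymptotically linear. So there is $b_2=b_2(\gamma,\delta)\in(0,1]$ with
$$\varphi(2\delta+(1-\omega)v)\ge b_2(1+v)\qquad(v\ge0). \tag{10}$$
Take $u=\Lambda_{T-1}$. By (2), (9) and (10),
$$k_T\ge rb_2(1+\Lambda_T)\ge b_1b_2(1+\Lambda_T)^{1-\kappa}.$$
The theorem follows with $b=b_1b_2$. ∎

## C Proof of Corollary 4.2

Let $A=\{Y=1,S=0\}$, so that $P(A)=Q_0(A)=\pi$. Put $\delta=\eta/5$ and $R=\{X\le\delta/(1-\pi)\}\setminus A$. Then $P(R)=\delta$, and $dQ_0/dP=1-\eta\le e^{-2\delta}$ on $R$.

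Apply Theorem 4.1 to the laws of the statistic $(X,\mathbf 1_A)$, and call its constant $b_*$. Regard the resulting classifiers as functions on $\mathcal Z$. Along a run, $dQ_t/dP$ is a function of this statistic, so edges, TV and KL are the same on both spaces. On inputs $Q$ not of this form, let the learner return the optimal discriminator.

The three $(y,s)$-cells outside $A$ start with the same law of $X$ and receive the same weights. Their masses therefore stay in their initial proportions. Consequently,
$$Q_T(Y=1\mid S=1)=2\pi,\qquad Q_T(S=0)\ge\frac{1/2-\pi}{1-\pi}\ge\frac13.$$
Thus $\mathrm{SR}(Q_T)\le3Q_T(A)/(2\pi)$, and Theorem 4.1 gives (a) for any $b\le b_*$.

For (b), put $u_\tau=\log(2/\tau)/(2(1-\omega))$. Then $1+u_\tau\le C\log(2/\tau)$ for some $C=C(\gamma)$. If $b\le b_*^{1/\kappa}/C$, the hypothesis on $\tau$ gives $\pi(1+u_\tau)^\kappa\le b_*$.

We claim that $\Lambda_t\le u_\tau$ for all $t\le T$. This holds at $t=0$. If $\Lambda_{t-1}\le u_\tau$, then (a), with constant $b_*$, gives $\tau\le\frac32e^{-2(1-\omega)\Lambda_t}$, so $\Lambda_t\le u_\tau$. This proves the claim.

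Theorem 4.1 now gives $k_T\ge b_*(C\log(2/\tau))^{1-\kappa}$. Take $b=\min\{b_*,\,b_*^{1/\kappa}/C,\,b_*C^{1-\kappa}\}$. ∎

## D Proof of Theorem 4.3

Call the learner of Section 4.1, with $A=\emptyset$, the *base learner*. Put $K=(1+\gamma)/(1-\gamma)$. A run of the base learner is *tame* if $\theta_t\ge0$ and $\mathrm{TV}(Q_t,Q_{t-1})\le Km_{t-1}$ for all $t$.

### D.I Reduction to Tame Runs

The new learner stores an *anchor* $\bar Q$, initially $Q_0$, together with the base learner's output $\bar c=1-2\cdot\mathbf 1_\Omega$ at $\bar Q$. It returns $\pm\bar c$ until it changes the anchor. Each query thus has the form $Q^\sigma\propto\bar Qe^{\sigma\bar c}$ with $\sigma\in\mathbb R$. Write
$$\bar m=\mathrm{TV}(P,\bar Q),\qquad\epsilon=\bar Q(\Omega)-P(\Omega)\in[\gamma\bar m,\bar m],$$
$$d(\sigma)=\mathrm{TV}(Q^\sigma,\bar Q)=|Q^\sigma(\Omega)-\bar Q(\Omega)|.$$
The learner answers the query $Q^\sigma$ as follows, where $d=d(\sigma)$.

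1. If $\sigma<0$, it returns $\bar c$. Half the edge is $\epsilon+d\ge\gamma(\bar m+d)$.
2. If $\sigma\ge0$ and $d>K\bar m$, it returns $-\bar c$. Half the edge is $d-\epsilon\ge d-\bar m\ge\gamma(\bar m+d)$.
3. Otherwise, it makes $Q^\sigma$ the new anchor and returns the base learner's output there.

Since $\mathrm{TV}(P,Q^\sigma)\le\bar m+d$, this learner is $\gamma$-weak. After $T$ rounds, its anchors form a tame run of at most $T-1$ steps, and $Q_T=Q^\sigma$ for the last anchor and some $\sigma$.

The derivative of $\sigma\mapsto\mathrm{KL}(P,Q^\sigma)$ is $2(P(\Omega)-Q^\sigma(\Omega))$. It is nonpositive for $\sigma\le0$. It is nonnegative when $\sigma\ge0$ and $d(\sigma)\ge K\bar m$. Since $d$ is continuous and nondecreasing on $[0,\infty)$, there is $\sigma'\ge0$ with $d(\sigma')\le K\bar m$ and
$$\mathrm{KL}(P,Q_T)\ge\mathrm{KL}(P,Q^{\sigma'}).$$
The distribution $Q^{\sigma'}$ ends a tame run of at most $T$ steps. After padding with zero coefficients, it suffices to treat tame runs of exactly $T$ steps.

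### D.II Tame Runs

Put $K'=K/(\omega^\kappa(1-\omega))$ and
$$u=\Big(\frac{K'b_1T}{1-\omega}\Big)^{1/(\kappa+1)},\qquad r=b_1(1+u)^{-\kappa}.$$
These choices ensure $TK'r\le(1-\omega)u$. We show that $k_T\ge b_1b_2(1+u)^{1-\kappa}$. This proves the theorem, because $1+u=O(T^{1/(\kappa+1)})$.

If $\Lambda_T\le u$, the bound follows from Theorem 4.1. Otherwise, let $j$ be the first index with $\Lambda_j>u$. We claim that, for $j\le i\le T$,
$$\ell_i\ge2\delta+2(1-\omega)u-(i-j)K'r\quad\text{on }R_r. \tag{11}$$
For $i=j$ this follows from (9). Suppose it holds for $i-1$. Then $\ell_{i-1}\ge0$ on $R_r$, so $Q_{i-1}(R_r)\le r\le\delta<\omega$. There are two cases.

*Case $\omega^\kappa m_{i-1}\ge r$.* Then $r$ is feasible in round $i$, and (7) gives $\ell_i\ge\ell_{i-1}$ on $R_r$.

*Case $\omega^\kappa m_{i-1}<r$.* The ratio $dQ_i/dQ_{i-1}$ is largest outside $\Omega_i$, and $Q_{i-1}(\Omega_i^c)\ge1-\omega$. By tameness,
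$$\frac{dQ_i}{dQ_{i-1}}\le\frac{Q_i(\Omega_i^c)}{Q_{i-1}(\Omega_i^c)}\le1+\frac{Km_{i-1}}{1-\omega}\le e^{K'r}.$$

This proves (11). At $i=T$ it gives $\ell_T\ge2\delta+(1-\omega)u$ on $R_r$. By (2) and (10),
$$k_T\ge rb_2(1+u)=b_1b_2(1+u)^{1-\kappa}.\qquad∎$$
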